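# THE FITTED MATRICES OF THE ROW-CYCLIC FG-ALGORITHM CONVERGE FOR EVERY POSITIVE INNER TOLERANCE

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

The FG-algorithm of Flury and Gautschi uses plane rotations to find an orthogonal matrix $B$ which makes $k$ positive definite $p\times p$ matrices $A_i$ nearly diagonal. We study it with the rotations taken by rows. For all data and all initial approximations, every accumulation point solves the likelihood equations. If the inner iteration has a positive tolerance, however small or large, the fitted matrices $B\,\mathrm{diag}(B^TA_iB)\,B^T$ converge along a path of finite length. So does every column of $B$ whose limiting variances distinguish it from the other columns.

Suppose that $p<2k$, or that the inner iteration is started by a simple two-point rule. Then, for almost all data, $B$ converges geometrically from every initial approximation. If also the inner tolerance is positive, the limit is a strict local minimum for almost every initial approximation. An example shows that exceptional data exist.

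**Keywords**: joint diagonalization, common principal components, cyclic Jacobi method, Łojasiewicz inequality

## 1. THE PROBLEM

One positive definite symmetric (p.d.s.) matrix can always be diagonalized by an orthogonal matrix. Several such matrices, as a rule, cannot be diagonalized by the same one. Let $A_1,\dots,A_k$ be p.d.s. matrices of order $p\ge2$, called the *data*, and let $n_1,\dots,n_k$ be positive weights. For $B=(b_1,\dots,b_p)\in O(p)$ define the *variances* $\lambda_{ij}=b_j^TA_ib_j$. Flury and Gautschi (1984, 1986) minimize the function $\Phi=e^L$, where

$$L(B)=\sum_{i=1}^k n_i\Big(\sum_{j=1}^p\log\lambda_{ij}-\log\det A_i\Big). \tag{1.1}$$

Hadamard's inequality gives $L\ge0$. The stationary points of $L$, which we call *solutions*, are characterized by

$$\sum_{i=1}^k n_i\frac{\lambda_{il}-\lambda_{ij}}{\lambda_{il}\lambda_{ij}}\;b_l^TA_ib_j=0\qquad(l<j). \tag{1.2}$$

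These are the likelihood equations for common principal components (Flury 1984). The covariance matrices estimated in that model are the *fitted matrices*

$$\Psi_i(B)=\sum_{j=1}^p\lambda_{ij}b_jb_j^T\qquad(i=1,\dots,k). \tag{1.3}$$

We say that columns $l\neq j$ are *tied* if $\lambda_{il}=\lambda_{ij}$ for all $i$. The fitted matrices determine the span of each class of tied columns, but not a basis of that span. The left side of (1.2) equals $b_l^T\Gamma(B)b_j$, where

$$\Gamma(B)=\sum_{i=1}^kn_i\big(A_i\Psi_i(B)^{-1}-\Psi_i(B)^{-1}A_i\big). \tag{1.4}$$

The matrix $\Gamma(B)$ is skew-symmetric and vanishes exactly at the solutions.

Flury and Gautschi proved that their FG-algorithm lowers $\Phi$ as long as (1.2) is violated. This shows that the values of $\Phi$ converge. It does not show that the iterates converge, or that their accumulation points are solutions. Section 4 of their 1984 report also asserts convergence to a minimum from every nonstationary start, and we shall see that this needs qualification.

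For $k=1$ the algorithm is essentially Jacobi's method. There, convergence to diagonal form is due to Forsythe and Henrici (1960); see Mascarenhas (1995) for the diagonal elements and Drmač (2009) for the eigenspaces. For $k>1$, the convergence theorems known to us concern other algorithms. Pham (2001) treats the determinant criterion without the orthogonality constraint. Ishteva, Absil and Van Dooren (2013) obtain stationary accumulation points by using the gradient to select each plane of rotation. The closest work is that of Li, Usevich and Comon (2018). They prove convergence of the whole sequence, either with gradient selection (for least squares criteria) or with a proximal term added to each plane problem. Li, Cai, Ding and Usevich (2026) extend gradient selection to nonsmooth criteria. Usevich, Li and Comon (2020, Section 2.3) describe the convergence of plain cyclic Jacobi algorithms as unknown, except for one matrix or a commuting pair.

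The obstacle is that a rotation through a large angle may change $L$ very little, namely when all $A_i$ are nearly scalar on its plane. We therefore measure a step by the change in the fitted matrices. Since $\Gamma$ depends on $B$ only through these, it is nearly constant during a sweep which gains little. An argument in the manner of Forsythe and Henrici can then be applied to $\Gamma$.

In this paper we prove, for the row-cyclic algorithm and all data, that the accumulation points are solutions (Theorem 1), and that the fitted matrices converge if the inner tolerance is positive (Theorem 2). No selection of planes, proximal term or nondegeneracy assumption is used. Theorem 3 gives conditions for geometric convergence to a strict local minimum.

## 2. THE FG-ALGORITHM

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. Put $N=p(p-1)/2$ and $n=\sum n_i$, and let $\kappa$ be the largest of the condition numbers of the $A_i$. Let

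$$Q(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},$$

and let $R_{lj}(\theta)$ be $I_p$ with $Q(\theta)$ inserted in rows and columns $l,j$.

### The F-algorithm

*step* $F_0$: Choose $B=B^{(0)}\in O(p)$ and set $f=0$.

*step* $F_1$ (one *sweep*): Take the pairs $(l,j)$ in the order $(1,2),\dots,(1,p),(2,3),\dots,(p-1,p)$. For each pair, form $T_i=(b_l,b_j)^TA_i(b_l,b_j)$, obtain an angle $\alpha$ from the G-algorithm, and replace $B$ by $BR_{lj}(\alpha)$.

*step* $F_2$: Increase $f$ by one, set $B^{(f)}=B$, and return to $F_1$.

We omit the outer stopping rule in order to study the infinite sequence. The matrix after $t$ rotations is denoted by $B_t$, so that $B^{(f)}=B_{fN}$.

### The G-algorithm

Let $\delta_{i1}(\theta),\delta_{i2}(\theta)$ be the diagonal elements of $Q(\theta)^TT_iQ(\theta)$, and fix a tolerance $\varepsilon_G\ge0$.

*step* $G_0$: Set $\theta=0$.

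*step* $G_1$: With the current $\theta$, form $T=\sum_i n_i\dfrac{\delta_{i1}-\delta_{i2}}{\delta_{i1}\delta_{i2}}T_i$.

*step* $G_2$: Choose $\beta\in[-\pi/4,\pi/4]$ such that the first column of $Q(\theta+\beta)$ is an eigenvector for the larger eigenvalue of $T$. Replace $\theta$ by $\theta+\beta$.

*step* $G_3$: If $\|Q(\beta)-I_2\|\ge\varepsilon_G$, return to $G_1$. (For $\varepsilon_G=0$, continue indefinitely and take the limit of $\theta$.)

*step* $G_4$: Return $\alpha\in[-\pi/4,\pi/4]$ with $\alpha\equiv\theta \pmod{\pi/2}$, taking $\alpha=\theta$ if possible.

We show in Section 3.2 that $\beta$ and the limit exist. If all $T_i$ are scalar we take $\beta=0$. In any other case where $T$ has a double eigenvalue, every $\beta\in[-\pi/4,\pi/4]$ is allowed. Step $G_4$ only fixes the order and signs of the two columns. For $\varepsilon_G\ge1$ exactly one inner step is made per pair.

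Define

$$h(\theta)=\sum_{i=1}^k n_i\log\frac{(\operatorname{tr}T_i)^2}{4\,\delta_{i1}(\theta)\delta_{i2}(\theta)}\ \ge 0. \tag{2.1}$$

This function has period $\pi/2$, and

$$L(BR_{lj}(\theta))=L(B)+h(0)-h(\theta),\qquad h'(0)=2\,b_l^T\Gamma(B)b_j. \tag{2.2}$$

In particular, $\|\Gamma\|$ is equivalent to the norm of the gradient of $L$ on $O(p)$.

Flury and Gautschi leave the initial value in $G_0$ free and suggest $\theta=0$. We also consider the following choice, which we call the *guarded start*:

*step* $G_0'$: Set $\theta=\pi/4$ if $h(\pi/4)>2h(0)$, and $\theta=0$ otherwise.

All results of Section 3 hold for both starts.

## 3. CONVERGENCE OF THE FG-ALGORITHM

Let $D_f=L(B^{(f)})-L(B^{(f+1)})$. The letters $c,C$ denote positive constants which do not depend on the iteration index and may change from line to line.

**Theorem 1**: *Let the data, the weights and $B^{(0)}$ be arbitrary. Put $r=2$ if $\varepsilon_G>0$, and $r=2k+1$ if $\varepsilon_G=0$. There is a constant $C_0$, independent of $f$ and $B^{(0)}$, such that*

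$$\|\Gamma(B^{(f)})\|^r\le C_0D_f\qquad(f\ge0). \tag{3.1}$$

*For $\varepsilon_G>0$ one may take $C_0=2^{p(p+1)+2}\kappa^4nN\max(2,\varepsilon_G^{-2})$. Consequently $\Gamma(B_t)\to0$, every accumulation point of $(B_t)$ is a solution, and*

$$\min_{g<f}\|\Gamma(B^{(g)})\|^r\le C_0L(B^{(0)})/f .$$

**Theorem 2**: *Let $\varepsilon_G>0$, and let the data, the weights and $B^{(0)}$ be arbitrary.*

*(a) The variances $\lambda_{ij}(B_t)$ and the fitted matrices $\Psi_i(B_t)$ converge to those of a solution $B^*$.*

*(b) For each class $\mathcal C$ of tied columns of $B^*$, the orthogonal projector onto the span of the columns $j\in\mathcal C$ of $B_t$ converges. If $\mathcal C=\{j\}$, the $j$-th column itself converges. In particular, $B_t$ converges if $B^*$ has no ties.*

*(c) Each of these convergent sequences has absolutely summable increments and is within $O(t^{-\gamma})$ of its limit, for some $\gamma>0$. Moreover $\sum_f\|\Gamma(B^{(f)})\|<\infty$.*

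### 3.1 Convergence of the F-algorithm

Consider one rotation $B'=BR_{lj}(\alpha)$. For $z=(x,y)^T$ put

$$J(z)=\begin{pmatrix}x&y\\y&-x\end{pmatrix},\qquad u(\theta)=(\cos2\theta,\sin2\theta)^T,$$

and write

$$T_i=m_i\big(I_2+J(z_i)\big),\qquad z_i=(x_i,y_i)^T. \tag{3.2}$$

The eigenvalues $m_i(1\pm|z_i|)$ of $T_i$ have ratio at most $\kappa$, so $1-|z_i|^2\ge1/\kappa$. The numbers $\delta_{i1}(\theta),\delta_{i2}(\theta)$ are $m_i(1\pm z_i^Tu(\theta))$. We define

$$w=\sum_i n_i|z_i|^2\le n,\qquad \sigma=\sqrt w\,|\sin\alpha|,\qquad\Delta=L(B)-L(B'). \tag{3.3}$$

The following properties of the inner iteration will be proved in Section 3.2.

**Lemma 1**: *The G-algorithm terminates if $\varepsilon_G>0$, and converges to a zero of $h'$ if $\varepsilon_G=0$. In both cases $\Delta\ge0$, and:*

*(i) if it starts at $\pi/4$ by rule $G_0'$, then $w\le3\Delta$;*

*(ii) $|b_l^T\Gamma(B)b_j|\le4\kappa\sqrt{w\Delta}$;*

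*(iii) if $\varepsilon_G>0$, then $\sigma^2\le M\Delta$, where $M=\max(2,\varepsilon_G^{-2})$;*

*(iv) if $\varepsilon_G=0$, then $\sigma^{2k+1}\le C\Delta$, where $C$ depends only on $\kappa$ and the weights.*

We first show that $\sigma$ controls the change of the fitted matrices. The matrix $\Psi_i(BR_{lj}(\theta))$ depends on $\theta$ only through its restriction to the plane of $b_l,b_j$. In that basis the restriction is $m_i\big(I_2+J(u(\theta)u(\theta)^Tz_i)\big)$. We have $\|J(z)\|=|z|$ and

$$\|u(\alpha)u(\alpha)^T-u(0)u(0)^T\|=|\sin2\alpha|,\qquad |u(\alpha)-u(0)|=2|\sin\alpha|.$$

Hence

$$\|\Psi_i(B')-\Psi_i(B)\|\le2m_i|z_i||\sin\alpha|\le C\sigma, \tag{3.4}$$

and the same bound holds for the change of each variance. Since $\|\Psi_i^{-1}\|\le\|A_i^{-1}\|$ and $m_i\le\|A_i\|$, it follows from (1.4) that

$$\|\Gamma(B')-\Gamma(B)\|\le4\kappa^2|\sin\alpha|\sum_in_i|z_i|\le4\kappa^2\sqrt n\,\sigma. \tag{3.5}$$

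Lemma 1(ii) bounds one element of $\Gamma$ at each rotation, but each time in a different basis. The next lemma shows that these elements suffice. It is a quantitative form of the argument of Forsythe and Henrici (1960); see also Hari (2015) for perturbed Jacobi processes.

**Lemma 2**: *Let $X_0$ be a symmetric or skew-symmetric matrix of order $p$. Let $(l_s,j_s)$, $s=1,\dots,N$, be the pairs in row order, and let $X_s=R_s^TX_{s-1}R_s$, where $R_s=R_{l_sj_s}(\alpha_s)$ and $|\alpha_s|\le\pi/4$. Suppose that the elements $(X_s)_{l_sj_s}$ and the diagonal elements of $X_N$ are all at most $\eta$ in modulus. Then*

$$\|X_0\|\le K_p\,\eta,\qquad K_p=2^{p(p+1)/2-1}.$$

**Proof**: We use induction on $p$, the case $p=1$ being trivial. After the rotations of the first row we have

$$X_{p-1}=\begin{pmatrix}a&x^T\\ \pm x&Y\end{pmatrix},\qquad x=(x_2,\dots,x_p)^T.$$

The remaining rotations leave $a$ unchanged and perform a sweep on $Y$. Thus $|a|\le\eta$ and $\|Y\|\le K_{p-1}\eta$.

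Let $2\le j\le p$. Then $X_{j-1}=VX_{p-1}V^T$, where $V=R_j\cdots R_{p-1}$ is a product of rotations in the planes $(1,j+1),\dots,(1,p)$. We have $V^Te_j=e_j$ and $V^Te_1=\tau e_1+d$, where $d\perp e_1$ and $|d|\le1$. The number $\tau$ is the product of the $p-j$ cosines, so $\tau\ge2^{-(p-j)/2}$. Therefore

$$\eta\ge|(X_{j-1})_{1j}|\ge\tau|x_j|-\|Y\|,$$

which gives $|x_j|\le2^{(p-j)/2}\cdot2K_{p-1}\eta$. Summing squares, $|x|\le2^{(p+1)/2}K_{p-1}\eta$. Finally,

$$\|X_0\|\le\max(|a|,\|Y\|)+|x|\le(1+2^{(p+1)/2})K_{p-1}\eta\le2^pK_{p-1}\eta=K_p\eta.\qquad\square$$

**Proof of Theorem 1**: Let $\sigma_s,\Delta_s$ $(s=1,\dots,N)$ belong to the sweep starting at $B^{(f)}$, so that $\sum_s\Delta_s=D_f$. Apply Lemma 2 to

$$X_s=B_{fN+s}^T\,\Gamma(B^{(f)})\,B_{fN+s}.$$

These matrices are skew-symmetric. Their diagonals vanish, and $(X_s)_{l_sj_s}=(X_{s-1})_{l_sj_s}$. In the latter element we replace $\Gamma(B^{(f)})$ by $\Gamma(B_{fN+s-1})$ and estimate the error by (3.5). Lemma 1(ii) then gives

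$$|(X_s)_{l_sj_s}|\le4\kappa\sqrt{n\Delta_s}+4\kappa^2\sqrt n\sum_{s'<s}\sigma_{s'}. \tag{3.6}$$

If $\varepsilon_G>0$, Lemma 1(iii) and the Cauchy–Schwarz inequality bound the right side by $4\kappa^2\sqrt{nMND_f}$. If $\varepsilon_G=0$, Lemma 1(iv) bounds it by $CD_f^{1/r}$, since $D_f\le\max L$. In either case Lemma 2 yields (3.1).

We have $\sum_fD_f\le L(B^{(0)})$. This gives the bound on the minimum, and shows that $\Gamma(B^{(f)})\to0$ and $\sigma\to0$ along the run. By (3.5), $\Gamma(B_t)\to0$. Since $\Gamma$ is continuous, all accumulation points are solutions. $\square$

For Theorem 2 we use the gradient inequality of Łojasiewicz (1965). Since $L$ is real analytic, every $\bar B\in O(p)$ has a neighborhood in which

$$|L(B)-L(\bar B)|^\nu\le C\,\|\operatorname{grad}L(B)\| \tag{3.7}$$

for some $C$ and some $\nu\in(0,1)$. The summation and the rate estimate below follow Absil, Mahony and Andrews (2005) and Attouch and Bolte (2009).

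**Proof of Theorem 2**: Let $L^*=\lim L(B^{(f)})$ and $\ell_f=L(B^{(f)})-L^*$. Cover the compact set $\{L=L^*\}$ by finitely many open sets on which (3.7) holds. For large $f$, the matrix $B^{(f)}$ lies in their union and $\ell_f\le1$. By (3.1) there is therefore a $\nu\in(1/2,1)$ with

$$\ell_f^{2\nu}\le CD_f=C(\ell_f-\ell_{f+1})\qquad(f\text{ large}). \tag{3.8}$$

Suppose first that all $\ell_f$ are positive. Then (3.8) gives

$$\sqrt{D_f}\le CD_f\,\ell_f^{-\nu}\le C\big(\ell_f^{1-\nu}-\ell_{f+1}^{1-\nu}\big)$$

and

$$\ell_{f+1}^{1-2\nu}-\ell_f^{1-2\nu}\ge(2\nu-1)\,\ell_f^{-2\nu}D_f\ge c.$$

Summing both inequalities, we obtain

$$\sum_{g\ge f}\sqrt{D_g}\le C\ell_f^{1-\nu}=O(f^{-\gamma}),\qquad\gamma=\frac{1-\nu}{2\nu-1}. \tag{3.9}$$

If some $\ell_f$ is zero, all later $D_g$ vanish, and (3.9) is trivial for large $f$.

Now index $\alpha,\sigma,w$ by the number $t$ of the rotation in the whole run. Lemma 1(iii) and (3.9) give

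$$\sum_{t'\ge t}\sigma_{t'}=O(t^{-\gamma}). \tag{3.10}$$

By (3.4), the variances and the fitted matrices converge in the manner stated in (c). Their limits are their values at any accumulation point $B^*$, which is a solution by Theorem 1. The summability of $\|\Gamma(B^{(f)})\|$ follows from (3.1) and (3.9).

For (b), note that $x_i=(\lambda_{il}-\lambda_{ij})/(\lambda_{il}+\lambda_{ij})$. If $l$ and $j$ are not tied in $B^*$, then $w_t\ge c$ at all sufficiently late rotations of this pair, and hence $|\alpha_t|\le C\sigma_t$. Only rotations of such pairs change the projector of a class, or a column which forms a class by itself. The change is at most $C|\alpha_t|$, so (3.10) completes the proof. $\square$

### 3.2 Convergence of the G-algorithm

We now prove Lemma 1. The case $w=0$ is trivial, so let $w>0$. With $\varphi(x)=-\log(1-x^2)$ we have

$$h(\theta)=\sum_in_i\varphi\big(z_i^Tu(\theta)\big).$$

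Consider one inner step. Replacing $T_i$ by $Q(\theta)^TT_iQ(\theta)$ rotates all $z_i$ and preserves $w$, so we may assume that the step starts at $\theta=0$. Then $T$ is a multiple of $I_2$ plus $J(v)$, where

$$v=(v_1,v_2)^T=\sum_in_i\varphi'(x_i)z_i=\sum_i\frac{2n_ix_i}{1-x_i^2}\,z_i. \tag{3.11}$$

Clearly

$$v_1\ge2\sum_in_ix_i^2,\qquad|v|\le2\kappa w,\qquad h'(0)=2v_2. \tag{3.12}$$

The condition in $G_2$ says that $v=|v|\,u(\beta)$. It can be met with $|\beta|\le\pi/4$ because $v_1\ge0$. The inner iteration is thus a generalized power method for a convex function on the circle (compare Journée et al. (2010)).

Let $d=u(\beta)-u(0)=2\sin\beta\,(-\sin\beta,\cos\beta)^T$. Then $v^Td=2|v|\sin^2\beta$. Since $\varphi''\ge2$,

$$h(\beta)-h(0)\ge v^Td+\sum_in_i(z_i^Td)^2\ge4\sin^2\beta\sum_in_i\big[x_i^2+(y_i\cos\beta-x_i\sin\beta)^2\big].$$

The quadratic form in brackets has smallest eigenvalue $1-|\sin\beta|>1/4$. Also $|v_2|=|v||\sin2\beta|$. Every inner step, from any $\theta$, therefore satisfies

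$$h(\theta+\beta)-h(\theta)\ge w\sin^2\beta,\qquad|h'(\theta)|\le8\kappa w|\sin\beta|. \tag{3.13}$$

As $h$ is bounded, the steps $\beta$ tend to zero. Hence the algorithm terminates if $\varepsilon_G>0$. For $\varepsilon_G=0$ we need to know that $h$ cannot be too flat. The proof uses power sums, in the spirit of Turán (1984).

**Lemma 3**: *There is a $c>0$, depending only on $\kappa$ and the weights, such that every interval $I$ of length $0<|I|\le\pi/4$ satisfies*

$$\int_I|h'|\ge c\,w^k|I|^{2k+1}.$$

**Proof**: Let $\iota=\sqrt{-1}$. Write $z_i=|z_i|(\cos\omega_i,\sin\omega_i)^T$ and $|z_i|^2=4\rho_i/(1+\rho_i)^2$ with $0\le\rho_i<1$. For $\zeta_i=\rho_ie^{2\iota\omega_i}$ we have

$$1-(z_i^Tu(\theta))^2=(1+\rho_i)^{-2}\,|1-\zeta_ie^{-4\iota\theta}|^2.$$

Hence

$$h(\theta)=\text{const}+2\operatorname{Re}\sum_{m\ge1}\frac{s_m}{m}e^{-4\iota m\theta},\qquad s_m=\sum_in_i\zeta_i^m,$$

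and $\max|h'|\ge4|s_m|$ for every $m$.

The function $\zeta\mapsto\max_{1\le m\le k}|s_m|^{1/m}$ is continuous on $\mathbb C^k$ and positively homogeneous of degree one. It vanishes only at $0$. To see this, collect equal nonzero $\zeta_i$, whose weights have positive sum, and use Vandermonde's determinant. The function is therefore at least $c\max\rho_i\ge cw/(4n)$, where we may take $c\le1$. Since $w\le n$,

$$\max|h'|\ge\big(cw/(4n)\big)^k. \tag{3.14}$$

Next, $h'=P/\prod_i\big(1-(z_i^Tu)^2\big)$. The denominator lies in $[\kappa^{-k},1]$, and $e^{4\iota k\theta}P(\theta)$ is a polynomial of degree at most $2k$ in $e^{4\iota\theta}$. Divide $I$ into $4k+1$ equal parts. In each of the $2k+1$ odd-numbered parts choose a point at which $|P|\le(4k+1)|I|^{-1}\int_I|P|$. The corresponding values of $e^{4\iota\theta}$ have mutual distances at least $c|I|$. Lagrange interpolation at these points gives

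$$\max|P|\le C|I|^{-2k-1}\int_I|P|.$$

The same inequality then holds for $h'$, with another constant, and (3.14) finishes the proof. $\square$

By Lemma 3 the analytic periodic function $h'$ is not identically zero, so it has finitely many zeros in a period. If $\varepsilon_G=0$, then (3.13) shows that $h'(\theta)\to0$ along the inner iteration. The distance from $\theta$ to the set of zeros tends to zero, and so do the steps. Hence $\theta$ converges to one zero. By (3.13), $\Delta\ge0$ in all cases. It remains to prove (i) to (iv).

Suppose that the iteration starts at $\pi/4$, so that $h(\pi/4)>2h(0)$. Since $\varphi(x)\ge x^2$,

$$\Delta\ge h(\pi/4)-h(0)\ge\tfrac13\big(h(\pi/4)+h(0)\big)\ge w/3.$$

This is (i). In this case (ii) follows from $|b_l^T\Gamma b_j|=|v_2|\le2\kappa w$, while (iii) and (iv) follow from $\sigma^2\le w/2$ and $w\le n$.

Suppose now that it starts at $0$, and let $\beta_1$ be its first step. Then $\Delta\ge w\sin^2\beta_1$, and (ii) follows from (2.2) and (3.13).

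Let $\varepsilon_G>0$. If only one step is made, then $\alpha=\beta_1$ and $\sigma^2\le\Delta$. Otherwise $2|\sin(\beta_1/2)|\ge\varepsilon_G$, so $\sin^2\beta_1\ge\varepsilon_G^2/2$ and $\sigma^2\le w/2\le\Delta/\varepsilon_G^2$. This proves (iii).

Finally let $\varepsilon_G=0$. We have

$$h''(0)=4\sum_in_i\big(\varphi''(x_i)y_i^2-\varphi'(x_i)x_i\big), \tag{3.15}$$

and by rotation of the $z_i$ it follows that $|h''|\le Cw$ everywhere. By (3.13), the integral of $|h'|$ over the interval traversed in one inner step is at most $Cw\beta^2$. This is at most a constant times the gain in $h$ during that step. These intervals together cover the open interval between $0$ and the limit of $\theta$, whose length is at least $|\alpha|$. Lemma 3 gives $w^k|\alpha|^{2k+1}\le C\Delta$, and (iv) follows since $w\le n$. This completes the proof of Lemma 1.

## 4. CONDITIONS FOR CONVERGENCE TO A MINIMUM

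In Section 3 the data were arbitrary. More can be said if a set of data of Lebesgue measure zero is excluded.

**Theorem 3**: *Fix $p$, $k$ and the weights. Assume that $p<2k$, or that the guarded start is used. Then the following holds for almost all $(A_1,\dots,A_k)$.*

*(a) For every $\varepsilon_G\ge0$ and every $B^{(0)}$, the sequence $B_t$ converges to a solution $B^*$ without ties, and $\|B_t-B^*\|=O(\mu^t)$ for some $\mu<1$.*

*(b) For every $\varepsilon_G>0$, the limit is a strict local minimum of $\Phi$ for almost every $B^{(0)}$, with respect to Haar measure.*

We need two lemmas. The first holds for all data and all $\varepsilon_G\ge0$.

**Lemma 4**: *If the guarded start is used, every accumulation point of $(B^{(f)})$ satisfies*

$$b_l^TA_ib_j=0\quad\text{for all }i\text{ and all tied pairs }l,j. \tag{4.1}$$

**Proof**: Let $\bar B_0$ be the accumulation point. Pass to a subsequence of sweeps along which all angles converge and $B_{fN+s}\to\bar B_s$ for $s=0,\dots,N$. Since $\sigma_t\to0$, (3.4) shows that all $\bar B_s$ have the same fitted matrices $\bar\Psi_i$. These commute. Let $P_1,P_2,\dots$ be the orthogonal projectors onto their joint eigenspaces. Each column of each $\bar B_s$ lies in one of these spaces, and two columns are tied exactly if they lie in the same one. Put

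$$Z_i=\sum_aP_a(A_i-\bar\Psi_i)P_a,\qquad X_s=\bar B_s^TZ_i\bar B_s.$$

The diagonal of every $X_s$ is zero. We claim that $(X_s)_{l_sj_s}=0$.

This is clear if columns $l_s,j_s$ of $\bar B_s$ lie in different joint eigenspaces. Otherwise their plane lies in one such space, and the same two columns of $\bar B_{s-1}$ are tied. For the limiting matrices $T_i$ we then have $h(0)=0$. If the limiting $w$ were positive, then $h(\pi/4)>0$. Rule $G_0'$ would then choose $\pi/4$ in all late sweeps of the subsequence, and Lemma 1(i) would contradict $\Delta\to0$. So $w=0$. The quadratic forms of $A_i$ and $\bar\Psi_i$ thus agree on the plane, which proves the claim.

Lemma 2 with $\eta=0$ now gives $Z_i=0$, and this implies (4.1). $\square$

Let $\Omega_s=R_{l_sj_s}'(0)$. Near a solution $B$ we use the coordinates $\xi\mapsto B\exp(\sum_s\xi_s\Omega_s)$, $\xi\in\mathbb R^N$, and denote by $H$ the Hessian of $L$ at $\xi=0$. We call a solution *admissible* if $p<2k$ or if it satisfies (4.1).

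**Lemma 5**: *For almost all data, every admissible solution is without ties, and its Hessian is nonsingular with nonzero diagonal elements.*

**Proof**: These properties depend only on $F=(B^TA_iB)_{i\le k}$, which varies in a space of dimension $d=kp(p+1)/2$. Fix a partition of $\{1,\dots,p\}$. Let $\mathcal M$ be the set of p.d.s. data $F$ for which $I_p$ is an admissible solution with exactly these classes of ties.

A class of size $m$ imposes $k(m-1)$ linear conditions on the diagonals. Given the diagonals, a pair $l,j$ from different classes imposes the one nontrivial linear condition (1.2) on the $k$ elements $(F_i)_{lj}$. A pair within a class imposes no condition if $p<2k$, and $k$ conditions otherwise. Thus $\mathcal M$ is an open part of a vector bundle over the set of permitted diagonals. Its codimension is $N+\sum\chi(m)$, summed over the classes, where

$$\chi(m)=\begin{cases}(m-1)(k-m/2)&\text{if }p<2k,\\ k(m-1)+(k-1)m(m-1)/2&\text{if }p\ge2k.\end{cases}$$

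We have $\chi(1)=0$ and $\chi(m)>0$ for $2\le m\le p$. If there is a tie, then $\mathcal M\times O(p)$ has dimension less than $d$. Its image under the smooth map

$$(F,B)\mapsto(BF_iB^T)_{i\le k} \tag{4.2}$$

is therefore a null set.

If there is no tie, then $\mathcal M\times O(p)$ has dimension $d$. Each fiber of $\mathcal M$ is convex and contains a point at which all $F_i$ are diagonal. At that point $H$ is diagonal, with elements $2\sum_in_i(\lambda_{il}-\lambda_{ij})^2/(\lambda_{il}\lambda_{ij})>0$. The analytic function $\det H\cdot\prod_sH_{ss}$ therefore vanishes only on a null subset of each fiber, hence of $\mathcal M$. The map (4.2), acting between manifolds of equal dimension, takes the product of this subset with $O(p)$ to a null set. $\square$

**Proof of Theorem 3(a)**: Take data as in Lemma 5. By Theorem 1 and Lemma 4, all accumulation points of $(B^{(f)})$ are admissible solutions. They have nonsingular Hessians and so are isolated. Since they form a compact set, there are finitely many, and none has ties.

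By (3.4) the variances change by $o(1)$ during a sweep. Hence $w_t\ge c$ for large $t$, and $\sigma_t\to0$ implies $\alpha_t\to0$. A bounded sequence with finitely many accumulation points and steps tending to zero converges. So $B_t\to B^*$.

We claim that $\alpha_t^2\le C\Delta_t$ for large $t$. For $\varepsilon_G>0$ this follows from Lemma 1(iii). For $\varepsilon_G=0$ we have $h'(\alpha_t)=0$. Moreover $|h''|\ge c$ between $0$ and $\alpha_t$, because the diagonal elements of $H$ are nonzero. Taylor's formula at $\alpha_t$ gives the claim.

By (3.6) and Lemma 2, we now have $\|\Gamma(B^{(f)})\|^2\le CD_f$ for large $f$. Let $\ell_f=L(B^{(f)})-L(B^*)$. Since $H$ is nonsingular,

$$\ell_f\le C\|B^{(f)}-B^*\|^2\le C\|\Gamma(B^{(f)})\|^2\le C(\ell_f-\ell_{f+1}).$$

Thus $\ell_f$ tends to zero geometrically, and with it $\|B^{(f)}-B^*\|$ and $\alpha_t$. $\square$

The proof of (b) follows the plan of Lee et al. (2019): one shows that local stable sets are null and then takes preimages. Here the iteration map need be neither continuous nor invertible, so we give both steps. The local step uses the energy argument for relaxation methods (Ostrowski 1954).

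**Proof of Theorem 3(b)**: If $k=1$, a solution without ties diagonalizes $A_1$, and (b) follows from (a). Let $k\ge2$. Denote by $g_s$ the map $B\mapsto BR_{l_sj_s}(\beta)$, where $\beta$ is one inner step from $\theta=0$. Wherever $v_1>0$, this map is analytic, with $\beta=\frac12\arctan(v_2/v_1)$.

*Local step.* Let $B^*$ be an admissible solution whose Hessian has a negative eigenvalue. Such solutions are isolated, so there are at most countably many. The map $S=g_N\circ\dots\circ g_1$ is analytic near $B^*$ and fixes $B^*$.

If a run converges to $B^*$, then eventually $w_t\ge c$, and $\Delta_t\to0$. By Lemma 1(i) and (3.13), every late call of the G-algorithm starts at $0$ and stops after one step. Hence $B^{(f+1)}=S(B^{(f)})$ for large $f$.

In the coordinates $\xi$, (2.2) and (3.12) give $v_2=-\frac12(H\xi)_s+O(|\xi|^2)$. The derivative of $g_s$ at $0$ is therefore

$$\xi\mapsto\xi+\beta_se_s,\qquad\beta_s=-(H\xi)_s/d_s,$$

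where $d_s>0$ is the value of $4v_1$ at $B^*$ for the $s$-th pair. By (3.15), $H_{ss}=-h''(0)\le d_s$. So the form $q(\xi)=\xi^TH\xi$ satisfies

$$q(\xi+\beta_se_s)=q(\xi)-(2d_s-H_{ss})\beta_s^2\le q(\xi)-d_s\beta_s^2.$$

Let $W=S'(0)$. The $N$ successive increments $\beta_s$ leading from $\xi$ to $W\xi$ are linear in $\xi$. They all vanish only if $H\xi=0$, that is, $\xi=0$. Consequently

$$q(W\xi)\le q(\xi)-c|\xi|^2.$$

Since $S$ is continuously differentiable, there is a ball $U$ about $0$ such that

$$q\big(S(\xi)-S(\xi')\big)\le q(\xi-\xi')\qquad(\xi,\xi'\in U). \tag{4.3}$$

Let $E(B^*)$ be the Borel set of points whose $S$-orbit stays in $U$ and tends to $0$. For two such points, iteration of (4.3) gives $q(\xi-\xi')\ge0$. Fix a direction in which $q$ is negative. Every line in that direction meets $E(B^*)$ at most once, so $E(B^*)$ is null by Fubini's theorem. Let $E$ be the union of the sets $E(B^*)$. It is null, and every run whose limit is not a strict local minimum enters it.

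*Global step.* We exclude one more null set of data, so that $z_1,z_2$ are linearly independent for the plane of the first two coordinate vectors. For each pair $(l_s,j_s)$, the determinant of $(z_1,z_2)$ is then an analytic function of $B$ which vanishes identically on neither component of $O(p)$. Its zero set $\mathcal Z_s$ is null, and is a union of circles $\{BR_{l_sj_s}(\theta)\}$.

On any other such circle, $v_1>0$ everywhere. There $g_s$ acts by $\theta\mapsto\theta+\beta(\theta)$. This function is analytic on $\mathbb R$, and it is not constant because $\beta$ is bounded. Its critical points are isolated, so the preimage of a null set is null. By Fubini's theorem, preimages of null subsets of $O(p)$ under $g_s$ are null.

Until it first meets one of the sets $\mathcal Z_s$, a run consists of applications of the maps $g_s$ and of right multiplications by matrices $R_{lj}(m\pi/4)$ with integer $m$. There are countably many finite compositions of these maps. Hence the initial matrices whose run meets $E\cup\mathcal Z_1\cup\dots\cup\mathcal Z_N$ form a null set. $\square$

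A numerical example shows that some data must be excluded. Let $p=k=2$ and

$$A_1=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}15&-3\\-3&5\end{pmatrix},\qquad n_1=3,\quad n_2=5.$$

At $B=I_2$ we have $x_1=x_2=1/2$, $y_1=1/2$ and $y_2=-3/10$. Thus

$$\sum n_iy_i=0,\qquad\sum n_iy_i^2=6/5,\qquad\sum n_iy_i^3=6/25.$$

With $\varphi'(1/2)=4/3$ and $\varphi''(1/2)=40/9$ we find

$$h'(0)=h''(0)=0,\qquad h'''(0)=8\varphi'''(1/2)\sum n_iy_i^3>0.$$

So $I_2$ is a point of inflection of $\Phi$. Near it the two starts coincide, since $h(\pi/4)<h(0)$. An inner step has the form $\theta\mapsto\theta+c\theta^2+O(\theta^3)$ with $c>0$.

Every $B^{(0)}=Q(\theta)$ with small negative $\theta$ is therefore nonstationary, and yet its run converges to $I_2$, which is not a local minimum. If $\varepsilon_G>0$, then $1/|\theta|$ grows by $c+o(1)$ in each sweep. The errors of $B^{(f)}$ and of the fitted matrices are then of exact order $1/f$. Hence the power rate in Theorem 2 cannot be replaced by a geometric one.

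## 5. REMARKS

1. Flury and Gautschi stop when a sweep lowers $\Phi$ by less than $\varepsilon_F$. Since $\Phi\ge1$, we then have $D_f<\varepsilon_F$, and Theorem 1 gives $\|\Gamma(B^{(f)})\|^r\le C_0\varepsilon_F$. Their stopping rule thus bounds the residual of (1.2). We have not tried to make $C_0$ small.

2. The run for data $A_i$ and initial matrix $B$ corresponds to the run for data $B^TA_iB$ and initial matrix $I_p$. This change of data preserves Lebesgue measure. Suppose that the free choices in $G_2$ and $G_4$ are fixed, say as $\beta=0$ and $\alpha=\pi/4$. Under the hypotheses of Theorem 3(b), Fubini's theorem then shows that the usual choice $B^{(0)}=I_p$ leads to a strict local minimum for almost all data. This has probability one for independent nonsingular Wishart matrices. The minimum is not claimed to be global.

3. Taking the pairs by columns gives the same matrices $B^{(f)}$. Indeed, two pairs with a common index occur in the same relative order in both schemes, and rotations of disjoint pairs do not affect each other. Arbitrary orderings are not covered by Lemma 2.

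4. For the idealized tolerance $\varepsilon_G=0$, we have proved that all accumulation points are solutions, but convergence to a single limit only under the hypotheses of Theorem 3. We do not know whether Theorem 2 holds for $\varepsilon_G=0$ and all data, or whether the guarded start can be omitted from Theorem 3 when $k\ge2$ and $p\ge2k$. Theorem 2 makes no assertion about individual columns within a tied class.
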